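# Phase retrieval of sparse bandlimited signals without phase drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smooth the filters of a phaseless sampling system may be if detector noise is not to accumulate in the recovered phase. For Gaussian multiband signals, the answer is a sharp integral test whose critical Hölder exponent is $1/2$. On the smooth side of the test, arbitrarily weak noise makes every estimate of a long signal as bad as the zero estimate. On the rough side, a modulated wideband converter with one explicit echo line recovers signals of any length up to a single phase factor. Its error vanishes with the noise, uniformly in the length, and it samples at eight times the Landau rate.

## 1. Introduction

A system that records only intensities has to relate the phase of each new sample to earlier samples. Such phase propagation underlies the recovery of bandlimited signals in [3]. Yapar, Pohl and Boche [1] combined it with the modulated wideband converter [2] to recover sparse multiband signals at eight times the Landau rate. They left the effect of propagated errors open.

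For finite signals, the error bounds for phase propagation [4, 5] and for angular synchronization of local measurements [6] deteriorate with the length. For local measurements and worst-case noise this is unavoidable [7], and no frame of an infinite-dimensional space gives uniformly stable phase retrieval [8]. Long chains of comparisons can be avoided with a common reference sample [4], an expander graph [9], or logarithmically many random masks [10]. None of these is a fixed time-invariant system with finitely many branches.

We ask whether such a system can hold the phase for an unlimited time, and what this demands of its filters. Theorem 1 shows that it can, at the sampling rate of [1]. Theorem 2 shows that no algorithm achieves this for the converter of [1], or for any converter with frequency responses of bounded variation. Theorem 3 gives the exact boundary. For example, echoes with delays $2,4,8,\dots$ and geometrically decaying gains remove the drift if and only if each echo has more than half the power of the previous one.

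The closest results concern synchronization on $\mathbb Z^d$. There, distant phases can be compared at low noise for $d\ge3$ but not for $d\le2$ [11]; see also [12]. Long-range couplings are also known to create order in one dimension [13, 14]. We take the idea of merging blocks scale by scale from [13] and [11, Sec. 6], and our converse adapts the Mermin–Wagner argument [15]. In synchronization, however, every edge has its own independent observation. Here infinitely many couplings are superposed in each sample, and they can be read only through estimates formed from the same samples. Controlling this feedback is the main work of the paper.

## 2. Signal Model and Notations

**General notations.** We write $\langle \mathbf v,\mathbf w\rangle=\mathbf w^*\mathbf v$, and $\operatorname{avg}$ denotes an arithmetic mean. For a random variable, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\operatorname{sd}(X)=\|X-\mathbb EX\|_2$. We set $\operatorname{sgn}w=w/|w|$ and $\operatorname{sgn}0=0$, so that
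$$|\operatorname{sgn}w-\operatorname{sgn}w'|\le 2|w-w'|/|w'|,\qquad w'\neq0. \tag{1}$$

**Signal model.** As in [1], there are $L$ bands of width $\Omega=1/T_s$. An unknown set $\mathcal I$ of $N\le L/2$ bands is occupied:
$$x(t)=\sum_{l\in\mathcal I}\mathrm e^{\mathrm i2\pi l\Omega t}\sum_{n\in\mathbb Z}x_l[n]\,\frac{\sin\pi(\Omega t-n)}{\pi(\Omega t-n)} .$$
The $x_l[n]$, $l\in\mathcal I$, are independent circular Gaussian variables of variance one. Thus $x$ is the stationary Gaussian signal with a flat spectrum on the occupied bands. The vector $\mathbf x[n]\in\mathbb C^L$ has the entries $x_l[n]$ on $\mathcal I$ and zeros elsewhere.

**Reconstruction error.** For noise level $\sigma>0$ and even $T$, let
$$D_T(\sigma)=\inf_{\hat{\mathbf x}}\ \frac1{NT}\,\mathbb E\min_{|u|=1}\sum_{n=0}^{T-1}\|\mathbf x[n]-u\hat{\mathbf x}[n]\|^2 .$$
The infimum runs over all measurable functions of the entire sample record. The zero estimate has error $1$.

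Our systems are invariant under shifts by $2T_s$, so $TD_T$ is superadditive. Fekete's lemma gives
$$D(\sigma):=\sup_TD_T(\sigma)=\lim_{T\to\infty}D_T(\sigma). \tag{2}$$
We call a system *drift-free* if $D(\sigma)\to0$ as $\sigma\to0$, for every $\mathcal I$.

## 3. Measurement Setup

**General converters.** A *converter* has finitely many branches
$$y_k[n]=\sum_{d\in\mathbb Z}\mathbf h_k[d]^{\mathrm T}\mathbf x[n-d],\qquad c_k[n]=|y_k[n]|^2+\sigma\eta_k[n],$$
with $W:=\sum_{k,d}\|\mathbf h_k[d]\|^2<\infty$. The $\eta_k[n]$ are standard real Gaussian variables, independent of each other and of $x$. Each branch is read at all $n$ or at odd $n$ only. This covers $T_s$-periodic mixers, filters, fractional delays and integer oversampling.

Let $\mathbf H_k(f)=\sum_d\mathbf h_k[d]\mathrm e^{-\mathrm i2\pi df}$. We measure the roughness of these frequency responses by
$$\Delta(\nu)=\sum_k\int_0^1\|\mathbf H_k(f+\nu)-\mathbf H_k(f)\|^2\,\mathrm df=4\sum_{k,d}\|\mathbf h_k[d]\|^2\sin^2(\pi d\nu). \tag{3}$$

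**Comparators.** Following [1, 4, 16], put
$$\alpha_1=\sqrt{\tfrac12(1-3^{-1/2})},\qquad \alpha_2=\mathrm e^{\mathrm i5\pi/4}\sqrt{\tfrac12(1+3^{-1/2})}.$$
A *comparator* with input $(\zeta_1,\zeta_2)$ has four branches. They record the noisy intensities $c_1,\dots,c_4$ of the inner products with $(\alpha_1,\alpha_2)$, $(\alpha_2,\alpha_1)$, $(\alpha_1,-\alpha_2)$ and $(-\alpha_2,\alpha_1)$.

Without noise, $c_1+c_3$ and $c_2+c_4$ determine $|\zeta_1|^2$ linearly, while
$$c_1-c_3=4\alpha_1\operatorname{Re}(\alpha_2\zeta_1\bar\zeta_2),\qquad c_2-c_4=4\alpha_1\operatorname{Re}(\bar\alpha_2\zeta_1\bar\zeta_2).$$
Since $\alpha_2/\bar\alpha_2=\mathrm i$, a noisy comparator therefore provides
$$|\zeta_1|^2+\sigma\xi\qquad\text{and}\qquad\zeta_2\bar\zeta_1+\sigma\xi'. \tag{4}$$
Here $\xi$ is real Gaussian and $\xi'$ is circular Gaussian. They are centered and independent, with fixed variances.

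**Modulated wideband converter.** This part is taken from [1]. Let $M=2N$ and $\mathbf z[n]=\mathbf B\mathbf x[n]$, where
$$B_{ml}=N^{-1/2}\mathrm e^{\mathrm i2\pi(m-1)l/L},\qquad 1\le m\le M.$$
Any $2N$ columns of this Vandermonde matrix are independent, and $z_1$ is white with variance one. At every $n$, the pairs $(z_1[n],z_m[n])$, $2\le m\le M$, enter comparators.

**Echo line for phase propagation.** Choose gains $g_j>0$ with $\sum_jg_j<\infty$ and form
$$r[n]=z_1[n-1]+\sum_{j\ge0}g_j\,z_1[n-2^{j+1}].$$
This filter is causal and stable. We replace the phase propagation unit of [1] by two comparators with inputs $(z_1[n-2],z_1[n])$ and $(z_1[n],r[n])$, read at odd $n$ only. We call the resulting system the *echo converter*. Its total rate is $(4(M-1)+4)\Omega=8N\Omega$.

With $a_n=z_1[2n+1]$, $b_n=z_1[2n]$ and $r_n=r[2n+1]$, we have
$$r_n=b_n+\sum_{j\ge0}g_j\,a_{n-2^j}. \tag{5}$$
Put $Y_n=(a_n,r_n)$ and $\kappa=(1+\sum_jg_j)^2$. The map $(a,b)\mapsto(a,r)$ and its inverse have $\ell^2$ norm at most $\sqrt\kappa$. Hence the covariance operator of $Y$ satisfies
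$$\kappa^{-1}\le\Sigma\le\kappa. \tag{6}$$

**Specification of parameters.** For the recovery procedure we assume
$$\sum_{j\ge0}\frac1{2^jg_j^2}<\infty. \tag{7}$$
Let $A=1024\kappa$, and fix $Q=2^s$, $s\ge 2$, with $\sqrt Q\ge10^4s\kappa^2$. For large $j$, define the integer $k(j)\ge0$ by
$$A\le Q^{k(j)}g_j^2<QA. \tag{8}$$
Thus $Q^{k(j)}$ is an averaging time after which echo $j$ becomes visible. For large $m$ put
$$\rho_m^2=\sum_{j=sm}^{sm+s-1}Q^{k(j)-m}.$$
Each term is at most $Q^2A/(2^jg_j^2)$, so $\sum_m\rho_m^2<\infty$.

Finally, choose $m_0$ such that $\rho_m$ is defined and less than $1$ for all $m\ge m_0$. Then $k(j)\le m-1$ for $sm\le j<s(m+1)$. We will enlarge $m_0$ at the end.

## 4. Recovery Procedure

Each $Y_n$ is first estimated up to its own phase. These estimates are merged into longer and longer blocks, using neighboring samples on short scales and echoes on long scales. We then bound the accumulated error and recover $x$.

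### I. Phase retrieval step

From (4) we compute
$$\tilde\zeta_1=\max(|\zeta_1|^2+\sigma\xi,\sigma)^{1/2},\qquad\tilde\zeta_2=(\zeta_2\bar\zeta_1+\sigma\xi')/\tilde\zeta_1 .$$
For our Gaussian inputs, this pair tends almost surely to $\overline{\operatorname{sgn}\zeta_1}\,(\zeta_1,\zeta_2)$ as $\sigma\to0$. Since $|\zeta_1|^2\le\tilde\zeta_1^2(1+|\xi|)$, we have $|\tilde\zeta_2|\le|\zeta_2|(1+|\xi|)^{1/2}+\sqrt\sigma|\xi'|$. By dominated convergence, the pair also converges in mean square.

We thus obtain estimates $\tilde Y_n=(\tilde a_n,\tilde r_n)$ and $\tilde{\mathbf z}[n]$ with
$$\epsilon(\sigma):=\mathbb E\|\operatorname{sgn}(a_n)\tilde Y_n-Y_n\|^2+\mathbb E\|\operatorname{sgn}(z_1[n])\tilde{\mathbf z}[n]-\mathbf z[n]\|^2\longrightarrow0. \tag{9}$$
The remaining comparator gives $\psi_n=a_n\bar a_{n-1}+\sigma\xi_n''$.

The *state* at $n$ is $(Y_n,\xi_n,\xi_n',\xi_n'')$, where $\xi_n,\xi_n'$ are the noises in $\tilde Y_n$. A random variable is *local to* $E\subset\mathbb Z$ if it is a function of the states in $E$.

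### II. Phase propagation

A *block of level $t$* is an interval of $Q^t$ integers starting at a multiple of $Q^t$. A block $J$ of level $t+1$ has children $J_0,\dots,J_{Q-1}$ of level $t$, numbered from left to right.

We construct an estimate $\hat Y^J=(\hat a^J,\hat r^J)$ on every block. At level zero it is $\tilde Y_n$. At higher levels,
$$\hat Y^J=w_q\hat Y^{J_q}\quad\text{on }J_q,$$
with unimodular factors $w_q$ specified below.

*Reference phases.* To measure errors, we attach a unimodular $u_J$ to each block, starting with $u_{\{n\}}=\operatorname{sgn}a_n$. Given the children, let $\gamma_q=w_q\bar u_{J_q}$. Choose $u_J$ and real angles $\phi_q^J$ with $u_J\gamma_q=\exp(\mathrm i\phi_q^J)$ so as to minimize
$$\mathcal E_J=\operatorname{avg}_q(\phi_q^J)^2 .$$
Then $\mathcal E_J\le\pi^2$, and
$$\sum_q\phi_q^J=0,\qquad u_J\hat Y^J=\mathrm e^{\mathrm i\phi_q^J}u_{J_q}\hat Y^{J_q}\quad\text{on }J_q. \tag{10}$$

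The $u_J$ depend on the true signal. They enter the algorithm only through the following deterministic matrices. For a block $C$ of level $k$, let $\mathbf e=u_C\hat a^C-a|_C$. Define $\Pi_k$ as the orthogonal projection onto the eigenspaces of $\mathbb E[\mathbf e\mathbf e^*]$ with eigenvalues at most $1$.

*Short scales.* If the children have level below $m_0$, set
$$w_q=\prod_{\min J<n\le\min J_q}\operatorname{sgn}\psi_n .$$
Let $\sigma\to0$. By induction on the level, almost surely all $\gamma_q$ tend to $\overline{\operatorname{sgn}a_{\min J}}$. Consequently $u_J\to\operatorname{sgn}a_{\min J}$ and $\mathcal E_J\to0$.

*Long scales.* Children of level $m\ge m_0$ are merged with the echoes $j=sm+p$, $0\le p<s$. Fix such a $j$, write $k=k(j)$, and put $E^+=E+2^j$ for $E\subset\mathbb Z$. For a block $J$ of any level from $k$ to $m$, define
$$\hat S_J=\operatorname{avg}_{C\subset J}\ \operatorname{sgn}\big\langle\hat r^{J^+}|_{C^+},\ \Pi_k(\hat a^J|_C)\big\rangle,\qquad S_J=u_{J^+}\bar u_J\hat S_J ,$$
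where $C$ runs over the blocks of level $k$. The number $\hat S_J$ is observable, and $|S_J|\le1$. We add a superscript $(p)$ when several echoes occur together.

Now let $J$ have level $m+1$. Let $\mathcal M_p$ be the set of indices $q$ whose $p$-th binary digit is zero. For these, echo $sm+p$ links $J_q$ with $J_{q+2^p}$. The links form an $s$-dimensional hypercube. We choose the $w_q$ to minimize
$$\sum_{p=0}^{s-1}\operatorname{avg}_{q\in\mathcal M_p}\big|w_{q+2^p}\bar w_q\operatorname{sgn}\hat S^{(p)}_{J_q}-1\big|^2. \tag{11}$$

In both minimizations, ties are broken by a fixed measurable rule if $\operatorname{Im}\tilde r_{\min J}>0$. Otherwise we conjugate the input, apply that rule, and conjugate the output, negating angles.

### III. Error analysis

The construction has three basic properties.

First, $\hat Y^J$ and $u_J$ are local to $J$, and $S_J$ is local to $J\cup J^+$. Their laws do not depend on the position of $J$.

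Second, conjugating all states preserves their joint law, because the gains are real. By induction on the level, it conjugates every $\hat Y^J$, $u_J$ and $S_J$, and every $\Pi_k$ is a real matrix. Hence **$\mathbb ES_J$ is real**.

Third, errors from different levels add in squares. For $J$ of level $t+1$ put
$$\varphi_t^2=\mathbb E\,\mathcal E_J,\qquad\beta_t=\|\mathcal E_J\|_2,\qquad\text{and let}\quad\Phi_m^2=\sum_{t<m}\varphi_t^2 .$$
Let $J$ have level at most $m$, and let $C$ run over its sub-blocks of a fixed level. On $C$ we have $u_J\hat Y^J=\mathrm e^{\mathrm i\theta_C}u_C\hat Y^C$, where $\theta_C$ sums the angles on the way from $C$ to $J$. By (10), the contributions of different levels are orthogonal as functions of $C$. Therefore
$$\mathbb E\operatorname{avg}_C\theta_C^2\le\Phi_m^2. \tag{12}$$
Apply this to single points. Using $|\mathrm e^{\mathrm i\theta}-1|^2\le2|\theta|$ and $(\mathbb E\|Y_n\|^4)^{1/2}\le3\kappa$, we get
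$$|J|^{-1}\,\mathbb E\|u_J\hat Y^J-Y|_J\|^2\le\epsilon_m:=2\epsilon(\sigma)+12\kappa\Phi_m. \tag{13}$$

It remains to bound $\Phi_m$ uniformly in $m$. A standard Gaussian estimate takes the place of independence.

**Lemma 1.** *If $X_1,\dots,X_n$ are square integrable and local to pairwise disjoint finite sets, then $\operatorname{sd}(\sum_iX_i)^2\le\kappa^2\sum_i\operatorname{sd}(X_i)^2$.*

*Proof.* Let $\mathcal H_i$ be the real Gaussian space spanned by the real and imaginary parts of the states in the $i$-th set. Let $P_i$ be the projection onto it. By (6) and independence of the noises,
$$\Big\|\sum_iG_i\Big\|_2^2\le\kappa^2\sum_i\|G_i\|_2^2,\qquad G_i\in\mathcal H_i.$$
This is equivalent to $\sum_iP_i\le\kappa^2$.

On the $d$-th Wiener chaos, conditional expectation given $\mathcal H_i$ acts as $P_i^{\otimes d}$ [17, Ch. 4]. For $d\ge1$ we have $P_i^{\otimes d}\le P_i\otimes I^{\otimes(d-1)}$. So these conditional expectations sum to at most $\kappa^2$ on centered variables. The same equivalence gives the claim. ∎

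The next lemma shows that an echo can be detected even when it is far weaker than the estimation error.

**Lemma 2.** *There is $\epsilon_*>0$, depending only on $\kappa$ and $Q$, with the following property. If $m\ge m_0$, $sm\le j<s(m+1)$ and $\epsilon_m\le\epsilon_*$, then $\mathbb ES_C\ge3/4$ for blocks $C$ of level $k(j)$.*

*Proof.* Let $\lambda=|C|\le2^j/4$, $\mathbf a=a|_C$, $\mathbf r=r|_{C^+}$ and $\Pi=\Pi_{k(j)}$. Then
$$S_C=\operatorname{sgn}\langle\mathbf r+\mathbf e',\Pi(\mathbf a+\mathbf e)\rangle,$$
where $\mathbb E\|\mathbf e\|^2$ and $\mathbb E\|\mathbf e'\|^2$ are at most $\epsilon_*\lambda$ by (13). The inner product equals $\langle\mathbf r,\mathbf a\rangle+Z$, with
$$Z=\langle\mathbf e',\Pi(\mathbf a+\mathbf e)\rangle+\langle\mathbf r,\Pi\mathbf e-(I-\Pi)\mathbf a\rangle .$$

We first bound $Z$ under the law $\mathbb P_0$ that makes the states in $C$ and in $C^+$ independent, with unchanged marginals. The second-moment matrices of $\Pi(\mathbf a+\mathbf e)$ and $\mathbf r$ have norms at most $4$ and $\kappa$. Moreover $\operatorname{rank}(I-\Pi)\le\epsilon_*\lambda$, so $\mathbb E\|\Pi\mathbf e-(I-\Pi)\mathbf a\|^2\le2\epsilon_*\lambda$. Independent vectors satisfy $\mathbb E|\langle\mathbf v,\mathbf w\rangle|^2\le\|\mathbb E\mathbf v\mathbf v^*\|\,\mathbb E\|\mathbf w\|^2$. Hence $\mathbb E_0|Z|^2\le16\kappa\epsilon_*\lambda$, and
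$$\mathbb P_0(|Z|>\sqrt\lambda)\le16\kappa\epsilon_*. \tag{14}$$

Next we compare $\mathbb P_0$ with the true law $\mathbb P$. Every lag $d$ from $C$ to $C^+$ lies in $(\frac342^j,\frac542^j)$. By (5), at these lags:

- $a_{n+d}$ is uncorrelated with $a_n$ and $r_n$.
- $\mathbb E\,r_{n+d}\bar a_n$ equals $g_j$ if $d=2^j$, and is zero otherwise.
- $\mathbb E\,r_{n+d}\bar r_n$ equals $g_jg_t$ if $d=2^j-2^t$, equals $g_jg_{j+1}$ if $d=2^j$, and is zero otherwise.

So the cross-covariance of $Y|_C$ and $Y|_{C^+}$ has squared Frobenius norm at most $\lambda g_j^2(1+\sum_tg_t^2)\le\kappa QA$. By (6), the canonical correlations $\varrho_i$ satisfy $\sum_i\varrho_i^2\le\kappa^3QA$ and $1-\varrho_i\ge\kappa^{-2}$. The relative entropy is therefore
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=-\sum_i\log(1-\varrho_i^2)\le\kappa^5QA .$$
This bound does not depend on $j$. Every event $E$ obeys
$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2.$$
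Thus (14) gives $\mathbb P(|Z|>\sqrt\lambda)\le1/16$ if $\epsilon_*$ is small enough.

Under $\mathbb P$, Wick's formula shows that $\langle\mathbf r,\mathbf a\rangle$ has mean $\lambda g_j$ and variance $\lambda\mathbb E|r_0|^2\le\kappa\lambda$. By (1) and (8),
$$\mathbb E|S_C-1|\le\frac{2(\sqrt\kappa+1)}{\sqrt A}+\frac2{16}\le\frac14 .$$
Since $\mathbb ES_C$ is real, the claim follows. ∎

For $t<m_0$ put $V_t=\varphi_t+16\beta_t$. For $m\ge m_0$ put $V_m=\max_p\operatorname{sd}(S_J^{(p)})$, where $J$ has level $m$. Define
$$\delta=\epsilon(\sigma)+\sum_{t<m_0}V_t+3\kappa^2\Big(\sum_{m\ge m_0}\rho_m^2\Big)^{1/2}. \tag{15}$$
The last term is small for large $m_0$. For fixed $m_0$, the other terms tend to zero with $\sigma$, by (9) and bounded convergence.

**Lemma 3.** *There is $\delta_0\in(0,1)$, depending only on $\kappa$ and $Q$, such that $\delta\le\delta_0$ implies $\Phi_m\le18\sqrt s\,\delta$ for all $m$.*

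*Proof.* Let $\chi_1=1/4$ and $\chi_d=54\kappa^2\sqrt s\,Q^{-(d-1)/2}$ for $d\ge2$. The choice of $Q$ gives $\sum_d\chi_d\le1/2$. We prove by induction that
$$\varphi_m\le9\sqrt s\,V_m,\qquad\beta_m\le V_m/16,\qquad\sum_{t\le m}V_t^2\le4\delta^2, \tag{16}$$
and, for $m\ge m_0$, that
$$V_m\le3\kappa^2\rho_m+\sum_{t<m}\chi_{m-t}V_t. \tag{17}$$
The lemma follows from (16), which holds for $m<m_0$ by definition.

Let $m\ge m_0$ and assume the claims for all smaller indices. Then $\Phi_m\le18\sqrt s\,\delta$. Fix an echo $j=sm+p$ and let $k=k(j)$. Write $\mu_t$ and $v_t$ for the mean and standard deviation of $S_J$ at level $t$, where $k\le t\le m$.

*The mean.* For small $\delta_0$, (13) and Lemma 2 give $\mu_k\ge3/4$. At level $m$ we have $S_J=\operatorname{avg}_C\mathrm e^{\mathrm i(\theta_{C^+}-\theta_C)}S_C$. By (12), $|\mu_m-\mu_k|\le2\Phi_m$. Hence $\mu_m\ge1/2$ for small $\delta_0$.

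*Fluctuations below the top level.* For $J$ of level $t+1$, where $k\le t<m$, put $\tau_q=\phi_q^{J^+}-\phi_q^J$. By (10),
$$S_J=\operatorname{avg}_q\mathrm e^{\mathrm i\tau_q}S_{J_q},\qquad\sum_q\tau_q=0,\qquad\operatorname{avg}_q\tau_q^2\le2(\mathcal E_J+\mathcal E_{J^+}). \tag{18}$$
Thus $X_J=S_J-\operatorname{avg}_qS_{J_q}$ is local to $J\cup J^+$ and satisfies $\|X_J\|_2\le2\varphi_t$. For $J$ of level $m-1$, telescoping gives
$$S_J=\operatorname{avg}_CS_C+\sum_{t=k}^{m-2}\operatorname{avg}_{J'}X_{J'},$$
where $J'$ runs over the sub-blocks of level $t+1$. Within each average, the terms are local to disjoint sets, because $|J|\le2^j$. Lemma 1 and the induction hypothesis yield
$$v_{m-1}\le\kappa\sqrt Q\,\rho_m+18\kappa\sqrt s\sum_{t\le m-2}Q^{-(m-2-t)/2}V_t. \tag{19}$$
In particular, $v_{m-1}\le2Q^{-1/2}$ for small $\delta_0$.

*The top level.* Let $J$ have level $m$, and put $U_q=S_{J_q}-\mu_{m-1}$. Since $\sum_q\tau_q=0$, (18) gives
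$$S_J-\mu_{m-1}=\operatorname{avg}U_q+\mu_{m-1}\operatorname{avg}(\mathrm e^{\mathrm i\tau_q}-1-\mathrm i\tau_q)+\operatorname{avg}(\mathrm e^{\mathrm i\tau_q}-1)U_q .$$
Therefore
$$|S_J-\mu_{m-1}|\le|\operatorname{avg}U_q|+\operatorname{avg}\tau_q^2+\tfrac12\operatorname{avg}|U_q|^2 .$$
As $|U_q|\le2$, we have $\operatorname{sd}(|U_q|^2)\le2v_{m-1}$. Applying Lemma 1 to the first and last terms, we obtain
$$v_m\le\big(2\kappa Q^{-1/2}+\tfrac12v_{m-1}\big)v_{m-1}+4\beta_{m-1}\le3\kappa Q^{-1/2}v_{m-1}+\tfrac14V_{m-1}.$$
Inserting (19) and maximizing over $p$ proves (17). Young's convolution inequality now gives
$$\Big(\sum_{t\le m}V_t^2\Big)^{1/2}\le\delta+\frac12\Big(\sum_{t\le m}V_t^2\Big)^{1/2}.$$
This is the third claim in (16). In particular, $V_m\le2\delta\le Q^{-1/2}$ for small $\delta_0$.

*The next merge.* Let $J$ have level $m+1$. The terms of (11) equal $|\gamma_{q+2^p}\bar\gamma_q\operatorname{sgn}S_{J_q}^{(p)}-1|^2$. Comparing the minimizer with $\gamma\equiv1$ and using the triangle inequality, we find
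$$\sum_p\operatorname{avg}_{\mathcal M_p}|\gamma_{q+2^p}-\gamma_q|^2\le4\sum_p\operatorname{avg}_{\mathcal M_p}|\operatorname{sgn}S_{J_q}^{(p)}-1|^2 .$$
By the Poincaré inequality on the hypercube, the left side is at least $4(1-|\operatorname{avg}\gamma_q|^2)$. Comparing arcs with chords gives $\mathcal E_J\le\frac{\pi^2}2(1-|\operatorname{avg}\gamma_q|)$. Together with (1), $\mu_m\ge1/2$ and $8\pi^2<81$, this shows
$$\mathcal E_J\le81\sum_p\operatorname{avg}_{\mathcal M_p}\big|S_{J_q}^{(p)}-\mathbb ES_{J_q}^{(p)}\big|^2 .$$
Taking expectations gives $\varphi_m\le9\sqrt s\,V_m$. For fixed $p$, the $Q/2$ terms are local to disjoint sets. Lemma 1 therefore gives
$$\beta_m\le81s\big(V_m^2+3\kappa Q^{-1/2}V_m\big)\le324s\kappa Q^{-1/2}V_m\le V_m/16 .$$
This completes the induction. None of the restrictions on $\delta_0$ depends on $m$, $m_0$ or $j$. ∎

### IV. Signal recovery and interpolation

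Assume $\delta\le\delta_0$. Below, $K$ denotes constants independent of $m$, $m_0$ and $\sigma$. By Lemma 3, $\epsilon_m\le K\delta$ for all $m$.

Take $J=\{0,\dots,Q^m-1\}$, $T=2Q^m$ and $u=u_J$. We undo (5) by setting
$$\hat z_1[2n+1]=\hat a_n^J,\qquad\hat z_1[2n]=\hat r_n^J-\sum_{2^j\le n}g_j\hat a^J_{n-2^j}.$$
The omitted echoes have expected energy $\sum_{n\in J}\sum_{2^j>n}g_j^2=o(T)$. So (13) gives
$$\operatorname{avg}_{0\le n<T}\mathbb E|u\hat z_1[n]-z_1[n]|^2\le K\delta+o(1),\qquad m\to\infty. \tag{20}$$

Put $\hat{\mathbf z}[n]=\operatorname{sgn}(\hat z_1[n])\,\tilde{\mathbf z}[n]$. Omitting $n$, we have
$$\|u\hat{\mathbf z}-\mathbf z\|\le\|\operatorname{sgn}(z_1)\tilde{\mathbf z}-\mathbf z\|+|\operatorname{sgn}(u\hat z_1)-\operatorname{sgn}z_1|\,\|\mathbf z\|.$$
By (1) and the trivial bound $2$, the squared difference of the signs is at most $4|u\hat z_1-z_1|^{1/2}|z_1|^{-1/2}$. Hölder's inequality then bounds the mean square of the last term by
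$$4\,(\mathbb E|u\hat z_1-z_1|^2)^{1/4}\,(\mathbb E|z_1|^{-1})^{1/2}\,(\mathbb E\|\mathbf z\|^8)^{1/4}.$$
The last two factors are finite. By (9), (20) and Jensen's inequality, $u\hat{\mathbf z}$ has average mean square error at most $K\delta^{1/4}+o(1)$.

The sample record also determines $\mathcal I$ almost surely. Indeed, the output vectors of the $M-1$ main comparators are independent and identically distributed in time, so the record determines their law. Dividing by the characteristic function of the noise gives the law of the noiseless intensities. This determines the law of $\mathbf z[n]$ modulo phase, and hence the range of $\mathbf B_{\mathcal I}$. Column $l$ of $\mathbf B$ lies in that range exactly when $l\in\mathcal I$.

We finally set $\hat{\mathbf x}_{\mathcal I}[n]=\mathbf B_{\mathcal I}^\dagger\hat{\mathbf z}[n]$ and interpolate with the series of Section 2. By (2), $D(\sigma)\le K\delta^{1/4}$.

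### Summary

Letting first $\sigma\to0$ and then $m_0\to\infty$ in (15), we have proved the following.

**Theorem 1.** *Let $g_j>0$ satisfy $\sum_jg_j<\infty$ and $\sum_j(2^jg_j^2)^{-1}<\infty$. Then the echo converter, which samples at rate $8N\Omega$, is drift-free:*
$$\lim_{\sigma\to0}\ \sup_TD_T(\sigma)=0 .$$

*Remark.* The converter does not depend on $T$, $\sigma$ or $\mathcal I$. The recovery procedure uses $\sigma$, but needs no prior knowledge of $\mathcal I$.

## 5. Limits of Phase Propagation

We now consider an arbitrary converter and allow the estimator to know $\mathcal I$. Let $c$ denote the whole sample record.

**Slow phase rotations.** Let $X=x_l[n_1]\overline{x_{l'}[n_2]}$, and let $\theta$ be a real, finitely supported sequence. The substitution $\mathbf x[n]\mapsto\mathrm e^{\mathrm it\theta_n}\mathbf x[n]$ preserves the law of the signal. At $t=0$ the samples have derivatives
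$$\dot c_k[n]=2\operatorname{Re}\big(\mathrm i\,y_k'[n]\overline{y_k[n]}\big),\qquad y_k'[n]=\sum_d(\theta_{n-d}-\theta_n)\mathbf h_k[d]^{\mathrm T}\mathbf x[n-d].$$

Let $F$ be a smooth, compactly supported function of finitely many samples. The expectation of $XF(c)$ does not depend on $t$. Differentiating it, and integrating by parts in the noise, gives
$$\mathrm i(\theta_{n_1}-\theta_{n_2})\,\mathbb E[XF]=-\mathbb E[XFG],\qquad G=\sigma^{-1}\sum\eta_k[n]\dot c_k[n],$$
where the sum runs over the arguments of $F$.

For four circular Gaussian variables, Hölder's inequality gives $\mathbb E\prod_i|Z_i|^2\le24\prod_i\mathbb E|Z_i|^2$. With Parseval's identity and (3), we get
$$\mathbb E|XG|^2\le\frac{96W}{\sigma^2}\sum_{k,n}\mathbb E|y_k'[n]|^2\le\frac{96W}{\sigma^2}\int_{-1/2}^{1/2}\Delta(\nu)|\hat\theta(\nu)|^2\,\mathrm d\nu,$$
where $\hat\theta(\nu)=\sum_n\theta_n\mathrm e^{-\mathrm i2\pi n\nu}$. The functions $F$ are dense among the square integrable functions of $c$. Hence
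$$|\theta_{n_1}-\theta_{n_2}|^2\,\big\|\mathbb E[X\mid c]\big\|_2^2\le\frac{96W}{\sigma^2}\int_{-1/2}^{1/2}\Delta|\hat\theta|^2\,\mathrm d\nu .$$

By continuity, this holds for all real $\theta\in\ell^2$. Choose
$$\hat\theta(\nu)=\frac{\mathrm e^{-\mathrm i2\pi n_1\nu}-\mathrm e^{-\mathrm i2\pi n_2\nu}}{\Delta(\nu)+\varepsilon}$$
and let $\varepsilon\downarrow0$. For $n_1\ne n_2$ this yields
$$\big\|\mathbb E[X\mid c]\big\|_2^2\le\frac{96W}{\sigma^2R(n_1-n_2)},\qquad R(n):=\int_{-1/2}^{1/2}\frac{4\sin^2(\pi n\nu)}{\Delta(\nu)}\,\mathrm d\nu. \tag{21}$$
We put $R(0)=0$. The left side of (21) is always at most $\mathbb E|X|^2\le2$.

By the Riemann–Lebesgue lemma, $\liminf_nR(n)\ge2\int(\Delta+\varepsilon)^{-1}$ for every $\varepsilon>0$. So $R(n)\to\infty$ if $1/\Delta$ is not integrable.

**Lower bound on the error.** Stack the $NT$ active coefficients in a vector $\mathbf x$, and let $\boldsymbol\Gamma=\mathbb E[\mathbf x\mathbf x^*\mid c]$. Every estimate satisfies
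$$\mathbb E\big[\,2|\langle\mathbf x,\hat{\mathbf x}\rangle|-\|\hat{\mathbf x}\|^2\ \big|\ c\,\big]\le2\|\hat{\mathbf x}\|\,\|\boldsymbol\Gamma\|^{1/2}-\|\hat{\mathbf x}\|^2\le\|\boldsymbol\Gamma\| .$$
Thus $NT(1-D_T)\le(\mathbb E\|\boldsymbol\Gamma\|_F^2)^{1/2}$. Applying (21) to each entry proves the next result.

**Theorem 2.** *Every converter satisfies*
$$(1-D_T(\sigma))^2\le\frac2T\sum_{n=0}^{T-1}\min\Big\{2,\frac{96W}{\sigma^2R(n)}\Big\}.$$
*In particular, if $\int_0^{1/2}\mathrm d\nu/\Delta(\nu)=\infty$, then $D(\sigma)=1$ for every $\sigma>0$.*

**Sharpness.** For an echo converter, (3) gives
$$\Delta(\nu)\le K\Big(\nu^2+\sum_jg_j^2\min(1,4^j\nu^2)\Big). \tag{22}$$
Call the gains *regular* if $g_{j+1}/g_j$ eventually stays in a compact subset of $(1/2,1)$. Summing two geometric series then shows that
$$\Delta(\nu)\le Kg_j^2\qquad\text{for }2^{-j-1}<|\nu|\le2^{-j}. \tag{23}$$
So for regular gains, the failure of (7) makes the integral in Theorem 2 diverge.

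Next let $\omega:(0,1/2]\to(0,\infty)$ be nondecreasing with $\int\mathrm d\nu/\omega<\infty$. The numbers $f_j=2^{-j}/\omega(2^{-j-1})$ are then summable. Define
$$f_j'=\sum_{t\ge0}2^{-|j-t|/2}f_t,\qquad g_j^2=2^{-j}/f_j' .$$
The $f_j'$ are summable, so (7) holds. Also $2^{-3/4}\le g_{j+1}/g_j\le2^{-1/4}$, so the gains are summable and regular. Finally $f_j'\ge f_j$ gives $g_j^2\le\omega(2^{-j-1})$, and (23) yields $\Delta(\nu)\le K\omega(|\nu|)$. With Theorems 1 and 2, this proves the following.

**Theorem 3.** *(a) Let $\omega:(0,1/2]\to(0,\infty)$ be nondecreasing. A drift-free converter with $\Delta(\nu)=O(\omega(|\nu|))$ exists if and only if*
$$\int_0^{1/2}\frac{\mathrm d\nu}{\omega(\nu)}<\infty .$$
*If the integral converges, the rate $8N\Omega$ suffices. If it diverges, every such converter has $D(\sigma)=1$ for all $\sigma>0$, whatever its rate.*

*(b) An echo converter with regular gains is drift-free if (7) holds. Otherwise it has $D(\sigma)=1$ for all $\sigma>0$.*

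*Remark.* For $g_j=2^{-hj}$ with $0<h<1$, the response of the echo line is a Weierstrass function of Hölder exponent $h$. Drift-free converters with $h$-Hölder responses $\mathbf H_k$ therefore exist exactly for $h<1/2$. At the boundary, the gains $g_j=2^{-j/2}(j+1)^\vartheta$ are drift-free exactly for $\vartheta>1/2$.

## 6. Discussion

**Sampling rate and coherence time.** The converter of [1] has $\Delta(\nu)=O(\nu^2)$, so $R(n)$ grows at least linearly. For $\sigma\le1$, Theorem 2 shows that its optimal error tends to $1$ as $\sigma^2T\to\infty$. Frequency responses of bounded variation, including ideal band filters and fractional delays, have $\Delta(\nu)=O(|\nu|)$. No finite number of such branches removes the drift. The echo converter removes it without any additional samples.

**Phase propagation.** Consider the random walk that jumps by $\pm d$ with probability proportional to $\sum_k\|\mathbf h_k[d]\|^2$. The integral in Theorem 2 is the Chung–Fuchs recurrence test [18] for this walk. A converter can thus hold the phase only if the walk is transient.

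**Limitations and extensions.** Theorem 1 has no analogue for arbitrary disturbances of small power. Replacing $\mathbf x[n]$ by $\mathrm e^{\mathrm i2\pi\nu n}\mathbf x[n]$, with small $\nu\ne0$, changes each intensity by only $O(\Delta(\nu))$ in mean square. Yet the two signals are asymptotically orthogonal.

The proof of Theorem 1 uses the Gaussian signal model, and its constants are far too large for direct implementation. We have not determined the optimal decay of $D(\sigma)$. Theorem 3 settles every smoothness class and all echo lines with regular gains, but it does not classify every individual rough converter.
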